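\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\dmu}{\,d\mu}
\newcommand{\DF}{\Delta \mathit{FPR}}

\title{The Exact Trade-off Between Cleaning Error and FPR Bias\\ under Class-Conditional Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how cleaning noisy validation labels affects the estimated false positive rate (FPR) of a binary classifier. Tittelfitz (2023) proved that cleaning with the model's own scores gives the worst underestimate of FPR among calibrated methods with the same cleaning error. We determine the whole region of which this is one extreme. For any model, any feature-dependent one-sided noise, and any prescribed limits on the FPR bias at each threshold, we give exact formulas for the attainable cleaning errors and identify an optimal method. The formulas show that underestimation is forced by accuracy: under a monotone likelihood ratio condition, every Pareto-optimal method errs on the low side at every threshold. Removing the bias at most doubles the cleaning error, and we find the sharp bound for each tolerance. Finally, $n$ expert audits turn any calibrated threshold method with error $e$ into a method with error at most $2e$ and uniform bias of order $\min\{e,\sqrt{e/n}\}$. Both the factor and the rate are optimal.
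\end{abstract}

\noindent\textbf{Keywords:} label noise, fraud detection, model validation, false positive rate, Pareto frontier, truncated variation

\section{Introduction}

We study the validation of a fraud detection model when some of the fraud in the validation data has gone unnoticed. An example is a triple $(x,y,y^*)$ of features, true label and observed label. Noise is one-sided, so that $y^*\le y$, and it may depend on $x$ in any way. The fraud rate $p(y=1)$ is known. For a model $f$ and a threshold $t$, the quantity of interest is the false positive rate $p(f>t\mid y=0)$.

A \textbf{cleaning method} changes some observed zeros to ones, producing a label $c$. It is \textbf{calibrated} if $p(c=1)=p(y=1)$, and \textbf{direct} if it changes the examples with the highest values of $f$. We judge a calibrated method by its \textbf{cleaning error} $p(y=0,c=1)$ and by its \textbf{bias}
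\[
\DF(c;t)=p(f>t\mid y=0)-p(f>t\mid c=0).
\]
Positive bias means that the FPR is underestimated.

The main theorem of \citet{tittelfitz} states that the calibrated direct method has nonnegative bias, and that no calibrated method with the same cleaning error has larger bias. That paper asks for methods which have low error and also estimate the FPR well. Its theorem concerns one error level and one side of the range of biases, so it leaves open how far the two goals are compatible, and which method best reconciles them.

Our main result (Theorem~\ref{main-thm}) answers both questions. Given arbitrary upper and lower limits on the bias at each threshold, it decides whether they can be met, gives the exact interval of cleaning errors of the methods that meet them, and identifies a best method. The earlier theorem is a boundary case (Corollary~\ref{direct-cor}). We then obtain three further results.
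\begin{itemize}
\item Underestimation is not confined to direct methods. Every calibrated method obeys an explicit inequality between its error and its largest underestimate. For a broad class of models this inequality is the exact frontier (Theorem~\ref{frontier-thm}).
\item The cost of limiting the bias has a sharp distribution-free bound, which never exceeds a factor of two (Corollary~\ref{price-cor}).
\item With no knowledge of the noise mechanism, a sample of expert labels reduces the bias at the minimax rate while keeping this factor of two (Theorem~\ref{audit-thm}).
\end{itemize}

\section{Background}

In fraud prevention, a score threshold is chosen on validation data so as to meet an FPR target. Underestimating the FPR harms legitimate customers, while overestimating it lets more fraud through. Since the threshold is chosen after looking at the cleaned data, we want to control the bias at all thresholds at once. The constraints at different thresholds involve nested sets of examples, so they cannot be handled separately.

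\subsection{Existing work}

Our setting and terminology come from \citet{tittelfitz}, which is the closest work. Bounds on a distribution observed with a known amount of contamination go back to \citet{horowitz}. \citet{claesen} bound ROC curves from positive and unlabeled data by placing surrogate positives in extreme positions, and \citet{polo} give Fr\'echet bounds on performance metrics under weak supervision. Such results describe the values a metric can take. They do not relate its bias to the accuracy of the imputed labels.

That relation has been studied for other constraints. \citet{dong} show that discretizing class probabilities biases class counts. They propose integer programs that trade accuracy against matching the counts, overall or within subgroups. For a model with finitely many scores, our problem with zero tolerance is an instance of their subgroup matching. The distortion--perception trade-off of \citet{blau} is similar in spirit. For binary sources it has a closed form \citep{qian,freirich}, but there only the overall frequency of the label is constrained. To our knowledge, the frontier under constraints at all score thresholds has not been determined before.

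Correcting an imputed estimate with a small labelled sample is the idea of the classical difference estimator and of prediction-powered inference \citep{ppi}. See \citet{lin} for recent work on auditing labels to certify a downstream quantity. We use the difference estimator in Section~\ref{audits}. What we add is a cleaning method with simultaneous, optimal guarantees on error and bias.

\subsection{Truncated Variation and Greedy Selection}

Our arguments draw on several known ideas. The functional $V$ defined below is a version, with variable width and fixed ends, of the truncated variation of \citet{lochowski}, which measures the least total variation of a path in a tube. Splitting an $L^1$ problem into level sets is familiar from image denoising \citep{chan}. On a finite ordered set, the subsets whose cumulative counts lie between two lattice paths are the bases of a matroid \citep{bonin}, and a greedy basis is optimal on all level sets of the weights at once \citep{gale}. Proposition~\ref{main-prop} is a measure-theoretic counterpart of that fact which also gives the optimal value, and we prove it from first principles. The factor of two for sampling labels from the posterior goes back to \citet{cover}.

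\section{Theoretical Results and Intuition}

We first express error and bias as affine functions of the cleaning method. A lemma and a proposition then lead to the main theorem and its consequences. All proofs are in Appendix~\ref{proofs}.

\subsection{Preliminaries}

Throughout, $p(y=0,y^*=1)=0$. A \emph{score} is a measurable function of $x$ with values in $[0,1]$, and the model $f$ is a score. Ties are allowed. Put
\[
\mu(A)=p(x\in A,\ y^*=0),\qquad \eta(x)=p(y=1\mid x,\ y^*=0),
\]
and write $\|\cdot\|$ for the norm of $L^1(\mu)$. The masses of the observed zeros, the undetected fraud and the legitimate examples are
\[
M=p(y^*=0),\qquad m=\int\eta\dmu,\qquad \pi=p(y=0)=M-m.
\]
We assume $m,\pi>0$.

We identify a cleaning method with the probability $q(x)\in[0,1]$ that it changes an observed zero at $x$ to a one. Observed ones are kept. Thus methods may be randomized, and our lower bounds cover deterministic methods as a special case. Calibration means $\int q\dmu=m$. In that case the two kinds of mistake have the same probability,
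\[
e(q):=p(y=0,c=1)=p(y=1,c=0)=m-\int q\eta\dmu .
\]

For a score $g$, the \textbf{threshold method} is $\wt q_g=\one_{\{g>\tau\}}+\theta\one_{\{g=\tau\}}$, with $\tau$ and $\theta\in[0,1]$ chosen to make it calibrated. The direct method is $\wt q_f$. Cleaning by ensemble vote is $\wt q_g$ with $g$ the share of votes. The least error of any calibrated method is $e^*:=e(\wt q_\eta)$.

Thresholds range over $T=\{-1\}\cup[0,1]$, where $t=-1$ flags every example and $t=1$ flags none. For any method $q$, calibrated or not, let
\[
B_q(t)=\int_{\{f>t\}}(q-\eta)\dmu .
\]
We write $B_A$ for $B_q$ when $q=\one_A$.

\subsection{Main Results}

For calibrated methods, $B_q$ is the bias up to a constant factor.

\begin{lemma}\label{main-lemma}
If $q$ is calibrated, then $|B_q(t)|\le e(q)$ and
\[
\DF(q;t)=\frac{B_q(t)}{\pi},\qquad
p(f>t\mid y=1)-p(f>t\mid c=1)=-\frac{B_q(t)}{1-\pi}.
\]
\end{lemma}

Each statement below about FPR therefore has a counterpart for the true positive rate, with the sign reversed.\footnote{The corresponding proposition in \citet{tittelfitz} has the prefactor $p(c=1)$ in its FPR formula, where Lemma~\ref{main-lemma} gives $e(q)/\pi$. The main theorem there is unaffected, since either factor is constant over the methods it compares.}

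A \textbf{band} is a pair of real functions $\ell\le r$ on $T$ which both vanish at $t=\pm1$. The methods that respect it form the set
\[
K=\{q:\ \ell(t)\le B_q(t)\le r(t)\text{ for all }t\in T\}.
\]
The constraint at $t=-1$ is calibration. For a measurable set $A$, define
\[
I_A(t)=[B_A(t)-r(t),\ B_A(t)-\ell(t)],\qquad
V(A)=\sup\sum_{i=1}^k\operatorname{dist}\bigl(I_A(t_{i-1}),I_A(t_i)\bigr),
\]
where the supremum is over all partitions $-1=t_0<\dots<t_k=1$ in $T$. Informally, $V(A)$ is the part of the oscillation of $B_A$ that the band cannot absorb.

Given a score $g$, a \textbf{banded method} $q_g$ is any maximizer of $\int qg\dmu$ over $K$. It changes the most suspicious labels that the band permits. It turns out to be as close as possible to every cutoff rule for $g$ simultaneously.

\begin{proposition}\label{main-prop}
Suppose $K\neq\emptyset$. For every score $g$ a banded method exists. Every banded method satisfies
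\[
\|q_g-\one_A\|=\min_{q\in K}\|q-\one_A\|=V(A)
\]
for all sets $A$ of the form $\{g>\lambda\}$ or $\{g\ge\lambda\}$, $\lambda\in\mathbb R$.
\end{proposition}

Twice the cleaning error is the average distance to the cutoff rules for $\eta$, so the proposition lets us optimize one level at a time. To measure how well a score $g$ ranks the noise, let
\[
\rho(g)=\inf\{\|\eta-\varphi(g)\|:\ \varphi:[0,1]\to[0,1]\text{ nondecreasing}\}.
\]

\begin{theorem}\label{main-thm}
Let $f$ be any model and $(\ell,r)$ any band.
\begin{enumerate}
\item[(a)] $K$ is nonempty if and only if, for all $s<t$ in $T$,
\begin{align*}
\ell(s)-r(t)&\le p(s<f\le t,\ y=0),\\
\ell(t)-r(s)&\le p(s<f\le t,\ y=1,\ y^*=0).
\end{align*}
\item[(b)] If $K$ is nonempty, then $\{e(q):q\in K\}$ is exactly the interval $[E_-,E_+]$, where
\[
E_-=\frac12\int_0^1V(\{\eta>\lambda\})\,d\lambda,\qquad
E_+=\frac M2-\frac12\int_0^1V(\{\eta\le\lambda\})\,d\lambda .
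\]
\item[(c)] Every banded method satisfies $e(q_g)\le E_-+\rho(g)$. In particular, it is optimal whenever $\eta$ is a nondecreasing function of $g$. If $\ell\le0\le r$, then for every score $g$ we also have $e(q_g)\le 2e(\wt q_g)$.
\end{enumerate}
\end{theorem}

Taking $\ell=r$ characterizes all attainable pairs of a bias curve and a cleaning error. Constraining a single threshold gives the full range of $\DF(\cdot\,;t)$ at every error level. Part (c) shows that, once the set $K$ is given, an optimal method needs only the ranking of the examples by $\eta$.

The direct method sits on the boundary described by part (a).

\begin{corollary}\label{direct-cor}
For every calibrated $q$, whatever its error, and every $t$,
\[
\DF(q;t)\le\DF(\wt q_f;t)=\frac1\pi\min\bigl\{p(f>t,\,y=0),\ p(f\le t,\,y=1,\,y^*=0)\bigr\}.
\]
If $\wt q_f=\one_{\{f>\tau\}}$, then $\DF(\wt q_f;\tau)=e(\wt q_f)/\pi$. In that case no calibrated method with error at most $e(\wt q_f)$ has a larger value of $\sup_t|\DF|$.
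\end{corollary}

This contains the main theorem of \citet{tittelfitz}. Its first inequality is elementary, and is a form of the trimming bound of \citet{horowitz}.

The lower endpoint $E_-$ says much more, because it limits what every method can achieve. For $\delta\ge0$, let $E(\delta)$ be the value of $E_-$ for the band with $r=-\ell=\delta$ on $[0,1)$. This is the least error of a calibrated method with $\sup_t|\DF|\le\delta/\pi$. Put $A_\lambda=\{\eta>\lambda\}$ and
\[
h(\lambda)=\sup_{t\in T}B_{A_\lambda}(t)-\bigl(\mu(A_\lambda)-m\bigr)_+,\qquad
\Phi(\delta)=e^*+\int_0^1\bigl(h(\lambda)-\delta\bigr)_+\,d\lambda .
\]
Here $h(\lambda)\ge0$ is the height of the curve $B_{A_\lambda}$ above the higher of its two ends.

Call $f$ \textbf{aligned} if each $B_{A_\lambda}$ is unimodal, meaning that $B_{A_\lambda}(t_2)\ge\min\{B_{A_\lambda}(t_1),B_{A_\lambda}(t_3)\}$ whenever $t_1<t_2<t_3$. Say that $f$ has a \textbf{monotone likelihood ratio} (MLR) if, under $\mu$, the pair $(\eta,f)$ has a positive Lebesgue density $\omega$ on $(0,1)^2$ with
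\begin{equation}\label{mlr}
\omega(a,s)\,\omega(a',s')\ge\omega(a,s')\,\omega(a',s)\qquad(a<a',\ s<s').
\end{equation}
This allows very imperfect models. For example, it holds when the logits of $\eta$ and $f$ are jointly Gaussian with any correlation in $[0,1)$.

\begin{lemma}\label{aligned-lemma}
If $\eta$ is a nondecreasing function of $f$, or if $f$ has MLR, then $f$ is aligned.
\end{lemma}

\begin{theorem}\label{frontier-thm}
Let $\delta\ge0$.
\begin{enumerate}
\item[(a)] For any model, every calibrated method with error less than $\Phi(\delta)$ underestimates the FPR by more than $\delta/\pi$ at some threshold.
\item[(b)] If $f$ is aligned, then $E(\delta)=\Phi(\delta)$. This error is attained by a method with $0\le\DF(q;t)\le\delta/\pi$ for all $t$.
\item[(c)] If $f$ has MLR, then every calibrated method with $\sup_t|\DF(q;t)|\le\delta/\pi$ and $e(q)=E(\delta)$ satisfies $\DF(q;t)\ge0$ for all $t$.
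\end{enumerate}
\end{theorem}

Under MLR, the sign that was known for the direct method is thus shared by the entire Pareto frontier. Building the cleaner from other models or other data offers no escape: once its error falls below $\Phi(0)$, it must underestimate the FPR somewhere. Fortunately, the accuracy that has to be given up is limited.

\begin{corollary}\label{price-cor}
For any model and any $\delta\ge0$,
\[
E(\delta)\le e^*+\Bigl(1-\frac{e^*}{m}-\frac{e^*}{\pi}\Bigr)(e^*-\delta)_+ .
\]
For all values of $m$, $\pi$ and $e^*\in(0,m\pi/M)$, there are a distribution and a model for which equality holds at every $\delta$.
\end{corollary}

The value $m\pi/M$ is the error of changing labels uniformly at random, so $e^*$ never exceeds it. Taking $\delta=0$ and $e^*\to0$ shows that the factor $2$ in Theorem~\ref{main-thm}(c) cannot be lowered, for banded methods or for any others.

\section{Cleaning with Expert Audits}\label{audits}

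The set $K$ depends on the unknown function $\eta$. We now replace it by a set built from a sample of corrected labels. As before, $m$ is known. We also treat $\mu$ as known, since it involves only observed data. An \emph{audit} of an observed zero with features $x$ returns a label drawn independently from $\mathrm{Bernoulli}(\eta(x))$.

\subsection{Our approach}

Fix a score $g$, a tolerance $\delta\ge0$ and a failure probability $\gamma\in(0,1/4)$. Let $L=\log(4/\gamma)$.
\begin{enumerate}
\item Draw $x_1,\dots,x_n$ independently from $\mu/M$ and audit them, obtaining $y_1,\dots,y_n$. Apply $\wt q_g$ to obtain $c_1,\dots,c_n$. Let $N$ be the number of indices with $c_i\ne y_i$.
\item Compute
\[
\widehat B(t)=\frac Mn\sum_{i=1}^n(c_i-y_i)\one_{\{f(x_i)>t\}},\qquad
\varepsilon=\frac{3M}{2n}\bigl(\sqrt{2NL}+L\bigr).
\]
\item Return a method $\widehat q$ that maximizes $\int qg\dmu$ among calibrated $q$ with
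\[
\Bigl|\int_{\{f>t\}}(q-\wt q_g)\dmu+\widehat B(t)\Bigr|\le\delta+\varepsilon\quad\text{for all }t\in[0,1).
\]
If no such $q$ exists, return $\wt q_g$.
\end{enumerate}
When $\mu$ has finite support, the last step is a finite linear program. The procedure does not need to know the error of $\wt q_g$.

\subsection{Guarantees}

\begin{theorem}\label{audit-thm}
Write $e=e(\wt q_g)$.
\begin{enumerate}
\item[(a)] For every distribution and all $f,g$, the following hold together with probability at least $1-\gamma$:
\begin{align*}
e(\widehat q)&\le\min\{2e,\ E(\delta)+\rho(g)\},\\
\pi\sup_t|\DF(\widehat q;t)|&\le\delta+14\min\Bigl\{e,\sqrt{\frac{eM\log(4/\gamma)}{n}}\Bigr\}.
\end{align*}
\item[(b)] Fix $n$, $\gamma$, masses $m\le\pi$ and a value $0<e\le m/4$. There are two distributions sharing $\mu$, $m$, $e$ and the scores $f=g$, both with $\rho(g)=0$, with the following property. Every procedure that makes $n$ audits, at adaptively chosen points, and returns a calibrated $q$ has
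\[
\pi\sup_t|\DF(q;t)|\ge\frac17\min\Bigl\{e,\sqrt{\frac{eM\log(1/(4\gamma))}{n}}\Bigr\}
\]
with probability at least $\gamma$ under one of the two.
\end{enumerate}
\end{theorem}

For example, take $g=f$ and $\delta=0$, with no ties at $\tau$. By Corollary~\ref{direct-cor}, the largest bias of the direct method is $e/\pi$, however much validation data is available. The audited method has bias of order $\sqrt{eM/n}/\pi$, and at most twice the error. If $\rho(g)=0$, its error is no greater than that of the best exactly unbiased method that knows $\eta$.

\section{Examples}\label{examples}

We illustrate the results with two exact calculations.

\paragraph{Uniform risk.} Let $f=\eta$ be uniform on $[0,1]$ under $\mu/M$. Then $m=\pi$, $e^*=\pi/4$ and $h(\lambda)=\pi\min\{\lambda,1-\lambda\}^2$. For an FPR tolerance $\Delta\in[0,1/4]$, Theorem~\ref{frontier-thm} gives
\[
\frac{E(\pi\Delta)}{\pi}=\frac13-\Delta+\frac43\Delta^{3/2}.
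\]
An optimal method takes $q=0$ where $f<\sqrt\Delta$, $q=1$ where $f>1-\sqrt\Delta$, and $q=\eta$ in between. At $\Delta=1/4$ this is the direct method.

\begin{center}
\begin{tabular}{lccccc}
\toprule
FPR tolerance $\Delta$ & 0.25 & 0.16 & 0.09 & 0.04 & 0\\
\midrule
Least error divided by $\pi$ & 0.250 & 0.259 & 0.279 & 0.304 & 0.333\\
\bottomrule
\end{tabular}
\end{center}

In particular, any calibrated method whose error is within $3\%$ of the optimum underestimates the FPR by more than $0.16$ at some threshold.

\paragraph{Two risk levels.} Fix $0<e<m\pi/M$. Let $f=\eta$ equal $1-e/m$ on a set of mass $m$, and the smaller value $e/\pi$ on a set of mass $\pi$. Then $e^*=e$. We have $h(\lambda)=e$ for $e/\pi\le\lambda<1-e/m$, and $h(\lambda)=0$ otherwise. Hence
\begin{equation}\label{two-level}
E(\delta)=\Phi(\delta)=e+\Bigl(1-\frac em-\frac e\pi\Bigr)(e-\delta)_+ .
\end{equation}

\section{Conclusion and Summary}

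The bias of direct cleaning is one extreme of a trade-off that applies to all calibrated methods, and we have determined this trade-off exactly. For aligned models, pushing the cleaning error below an explicit level forces the FPR to be underestimated, and at that level the bias can be removed entirely. A cleaner intended for validation should therefore not be tuned for accuracy alone. It can instead follow its ranking of suspicious examples within a band estimated from audits, which gives the optimal rate for the bias and at most doubles the error. Our results are theoretical, and a comparison on real fraud data remains to be done.

\appendix
\section{Proofs}\label{proofs}

We use two facts repeatedly. First, the set of all methods is weakly compact in $L^2(\mu)$, being bounded, closed and convex. Each map $q\mapsto B_q(t)$ is affine and weakly continuous. Second, for calibrated $q$,
\begin{align}
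\|q-\one_A\|&=\mu(A)+m-2\int_Aq\dmu,\label{affine}\\
\int_0^1\|q-\one_{A_\lambda}\|\,d\lambda&=\int\bigl[\eta(1-q)+(1-\eta)q\bigr]\dmu=2e(q).\label{layer}
\end{align}

A \emph{grid} is a finite set $S=\{-1=s_0<\dots<s_k=1\}\subset T$. Its \emph{cells} are the sets $C_j=\{s_{j-1}<f\le s_j\}$. Let $K_S$ be the set of methods with $\ell\le B_q\le r$ on $S$. These methods are calibrated, each $K_S$ is weakly compact, and $K=\bigcap_SK_S$.

\begin{proof}[Proof of Lemma~\ref{main-lemma}]
Both $y=0$ and $c=0$ imply $y^*=0$. Therefore
\[
p(f>t,y=0)-p(f>t,c=0)=\int_{\{f>t\}}\bigl[(1-\eta)-(1-q)\bigr]\dmu=B_q(t).
\]
Dividing by $\pi=p(y=0)=p(c=0)$ gives the first identity. Taking complements within $\{f>t\}$ and dividing by $1-\pi$ gives the second. Finally, $B_q(t)$ is the difference of $\int_{\{f>t\}}q(1-\eta)\dmu$ and $\int_{\{f>t\}}(1-q)\eta\dmu$, and both lie in $[0,e(q)]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main-prop}]
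\emph{Step 1: the lower bound.} Let $q\in K$, let $A$ be measurable, and put $v=B_A-B_q$. Then $v(t)\in I_A(t)$ for all $t$, and
\begin{equation}\label{increment}
v(s)-v(t)=\int_{\{s<f\le t\}}(\one_A-q)\dmu\qquad(s<t).
\end{equation}
Summing absolute values over a partition gives $V(A)\le\|q-\one_A\|$.

\emph{Step 2: finitely many constraints.} Fix a grid $S$, and let $q$ maximize $\int qg\dmu$ over $K_S$. Fix $\lambda$, and put $A=\{g>\lambda\}$ and $v=B_A-B_q$. We show that $\|q-\one_A\|\le V(A)$. Let
\[
a_j=\int_{C_j\cap A}(1-q)\dmu,\qquad b_j=\int_{C_j\setminus A}q\dmu,
\]
so that $\|q-\one_A\|=\sum_j(a_j+b_j)$ and $v(s_j)-v(s_{j-1})=b_j-a_j$. Call $C_j$ a \emph{deficit} cell if $a_j>0$, and a \emph{surplus} cell if $b_j>0$.

Suppose $C_i$ is a deficit cell and $C_j$ is a surplus cell. Consider the perturbation
\[
\psi=\frac{(1-q)\one_{C_i\cap A}}{a_i}-\frac{q\,\one_{C_j\setminus A}}{b_j}.
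\]
For small $\zeta>0$, the function $q+\zeta\psi$ takes values in $[0,1]$. Each of the two terms of $\psi$ has integral one, while $g>\lambda$ on $A$ and $g\le\lambda$ off $A$. Hence $\int\psi g\dmu>0$, and by optimality $q+\zeta\psi\notin K_S$ for all small $\zeta>0$. At $s\in S$, the perturbation changes $B_q(s)$ by $\zeta(\one_{\{s<s_i\}}-\one_{\{s<s_j\}})$. Since $S$ is finite, we conclude the following.
\begin{itemize}
\item We have $i\ne j$, so no cell is of both types.
\item If $j<i$, then some $s\in\{s_j,\dots,s_{i-1}\}$ has $B_q(s)=r(s)$, that is, $v(s)=\min I_A(s)$.
\item If $i<j$, then some $s\in\{s_i,\dots,s_{j-1}\}$ has $B_q(s)=\ell(s)$, that is, $v(s)=\max I_A(s)$.
\end{itemize}

If there are no cells of either type, then $\|q-\one_A\|=0$ and we are done. Otherwise, list the deficit and surplus cells in increasing order. Whenever two consecutive listed cells differ in type, choose a threshold between them as above. Together with $\pm1$, the chosen thresholds form a partition, and each of its blocks contains listed cells of exactly one type.

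Let $(s,t]$ be a block with surplus cells. The intervals $I_A(\pm1)$ are single points, so in all cases $v(s)=\max I_A(s)$ and $v(t)=\min I_A(t)$. Also, $v(t)-v(s)$ is the sum of the $b_j$ in the block, and the $a_j$ in the block vanish. Thus
\[
\operatorname{dist}\bigl(I_A(s),I_A(t)\bigr)=\int_{\{s<f\le t\}}|q-\one_A|\dmu .
\]
For a block with deficit cells we have $v(s)=\min I_A(s)$ and $v(t)=\max I_A(t)$, and $v(s)-v(t)$ is the sum of the $a_j$. The same identity follows. Summing over the blocks gives $\|q-\one_A\|\le V(A)$.

\emph{Step 3: all constraints.} Let
\[
D_S=\bigl\{q\in K_S:\ \|q-\one_{\{g>\lambda\}}\|\le V(\{g>\lambda\})\text{ for every }\lambda\bigr\}.
\]
The maximizer in Step 2 did not depend on $\lambda$, so $D_S$ is nonempty. It is weakly compact by \eqref{affine}, and $D_{S\cup S'}\subset D_S\cap D_{S'}$. Hence some $q^\circ$ belongs to every $D_S$, and $q^\circ\in K$.

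Write $G_q(\lambda)=\int_{\{g>\lambda\}}q\dmu$. Step 1 and \eqref{affine} give $G_q\le G_{q^\circ}$ everywhere, for each $q\in K$. Since $\int qg\dmu=\int_0^1G_q(\lambda)\,d\lambda$, the method $q^\circ$ is a banded method. Moreover, any banded method has $G_{q_g}=G_{q^\circ}$ almost everywhere on $[0,1)$. Both functions are right-continuous, equal $m$ for $\lambda<0$, and vanish for $\lambda\ge1$. They therefore agree everywhere, which proves the claim for $A=\{g>\lambda\}$.

For $A=\{g\ge\lambda\}$, the integral $\int_Aq\dmu$ is the left limit of $G_q$ at $\lambda$. So $q_g$ maximizes it over $K$, and hence minimizes $\|q-\one_A\|$. This minimum equals $V(A)$, by the case already proved applied to the score $\one_A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main-thm}]
(a) Let $d(s,t)$ be the maximum of $B_q(s)-B_q(t)$ over all methods, calibrated or not. From this definition, $d$ satisfies the triangle inequality. Explicitly,
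\[
d(s,t)=\int_{\{s<f\le t\}}(1-\eta)\dmu\quad(s\le t),\qquad
d(s,t)=\int_{\{t<f\le s\}}\eta\dmu\quad(s>t).
\]
The stated conditions say that $\ell(s)-r(t)\le d(s,t)$ for all $s,t$. They are therefore necessary.

Conversely, assume them and fix a grid $S$. For $s\in S$, put $b(s)=\min_{t\in S}\{r(t)+d(s,t)\}$. Then $\ell\le b\le r$ on $S$, and $b(s)-b(s')\le d(s,s')$ by the triangle inequality. Consequently
\[
-\int_{C_j}\eta\dmu\le b(s_{j-1})-b(s_j)\le\int_{C_j}(1-\eta)\dmu .
\]
We can thus choose $q$ constant on each cell, with values in $[0,1]$, so that $\int_{C_j}(q-\eta)\dmu=b(s_{j-1})-b(s_j)$. Since $b(1)=0$, we have $B_q=b$ on $S$. So every $K_S$ is nonempty, and $K$ is nonempty by compactness.

(b) By \eqref{layer} and Proposition~\ref{main-prop} with $g=\eta$, every $q\in K$ has $e(q)\ge E_-$, with equality for $q_\eta$. Next, $\|q-\one_{A^c}\|=M-\|q-\one_A\|$, so \eqref{layer} gives
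\[
M-2e(q)=\int_0^1\|q-\one_{\{\eta\le\lambda\}}\|\,d\lambda .
\]
Proposition~\ref{main-prop} with $g=1-\eta$ now gives $e(q)\le E_+$, with equality for $q_{1-\eta}$. Since $K$ is convex and $e$ is affine, every intermediate value occurs.

(c) Let $\varphi:[0,1]\to[0,1]$ be nondecreasing. Each set $\{\varphi(g)>\lambda\}$ has the form $\{g>\lambda'\}$ or $\{g\ge\lambda'\}$. By Proposition~\ref{main-prop} and \eqref{affine}, $q_g$ maximizes the integral of $q$ over each such set. Integrating in $\lambda$, it maximizes $\int q\varphi(g)\dmu$ over $K$. Therefore
\[
e(q_g)-E_-=\int(q_\eta-q_g)\eta\dmu\le\int(q_\eta-q_g)(\eta-\varphi(g))\dmu\le\|\eta-\varphi(g)\|.
\]
Taking the infimum over $\varphi$ gives the first bound.

If $\ell\le0\le r$, then $\eta\in K$, because $B_\eta=0$. The threshold method $\wt q_g$ is itself a nondecreasing function of $g$, so
\[
\int q_g\wt q_g\dmu\ge\int\eta\,\wt q_g\dmu=m-e(\wt q_g).
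\]
For $a,b,z\in[0,1]$ we have $a(1-z)\le a(1-b)+b(1-z)$: both sides are affine in each variable, and the inequality holds at the vertices of the cube. Integrating it with $(a,b,z)=(q_g,\wt q_g,\eta)$ yields
\[
e(q_g)\le m-\int q_g\wt q_g\dmu+e(\wt q_g)\le2e(\wt q_g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{direct-cor}]
A calibrated method has $B_q(\pm1)=0$, so $B_q(t)\le\min\{d(t,1),d(t,-1)\}$. This is the stated minimum. If $t\ge\tau$, then $\wt q_f=1$ on $\{f>t\}$, and $B_{\wt q_f}(t)=d(t,1)$. If $t<\tau$, then $\wt q_f=0$ on $\{f\le t\}$, and $B_{\wt q_f}(t)=d(t,-1)$. When $\wt q_f=\one_{\{f>\tau\}}$, we get $B_{\wt q_f}(\tau)=p(f>\tau,y=0)=e(\wt q_f)$. The last assertion follows from Lemma~\ref{main-lemma}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{aligned-lemma}]
This is the usual sign-change argument for totally positive kernels \citep{karlin}. Fix $\lambda$. For an interval $J$, put
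\[
U^+(J)=\int_{\{f\in J,\ \eta>\lambda\}}(1-\eta)\dmu,\qquad
U^-(J)=\int_{\{f\in J,\ \eta\le\lambda\}}\eta\dmu .
\]
Suppose unimodality fails at $t_1<t_2<t_3$, and let $J=(t_1,t_2]$ and $J'=(t_2,t_3]$. Then $U^+(J)>U^-(J)$ and $U^-(J')>U^+(J')$, so
\[
U^+(J)\,U^-(J')>U^-(J)\,U^+(J').
\]
If $\eta$ is a nondecreasing function of $f$, the left side is zero, a contradiction. Under MLR, multiply \eqref{mlr} by $a(1-a')$ and integrate over $a\le\lambda<a'$, $s\in J$, $s'\in J'$. This gives the opposite inequality, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{frontier-thm}]
Write $W_\lambda=B_{A_\lambda}$, $w_\lambda=W_\lambda(-1)=\mu(A_\lambda)-m$ and $P_\lambda=\sup_tW_\lambda(t)$. For each $\lambda$, the function $\wt q_\eta-\one_{A_\lambda}$ does not change sign, so its norm is $|w_\lambda|$. By \eqref{layer}, $2e^*=\int_0^1|w_\lambda|\,d\lambda$. Put
\[
H_\lambda=\max\{P_\lambda-\delta,\ (w_\lambda)_+\}\le P_\lambda .
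\]
Then $2H_\lambda-w_\lambda=|w_\lambda|+2(h(\lambda)-\delta)_+$, and so
\begin{equation}\label{phi}
2\Phi(\delta)=\int_0^1(2H_\lambda-w_\lambda)\,d\lambda .
\end{equation}

(a) Let $q$ be calibrated with $B_q\le\delta$. The function $v=W_\lambda-B_q$ has $v(-1)=w_\lambda$ and $v(1)=0$. By \eqref{increment}, for every $t$,
\begin{equation}\label{three-point}
\|q-\one_{A_\lambda}\|\ge|v(t)-w_\lambda|+|v(t)|\ge2\bigl(W_\lambda(t)-B_q(t)\bigr)-w_\lambda .
\end{equation}
The norm is also at least $|w_\lambda|=2(w_\lambda)_+-w_\lambda$. Taking the supremum over $t$, we obtain
\begin{equation}\label{level-bound}
\|q-\one_{A_\lambda}\|\ge2H_\lambda-w_\lambda .
\end{equation}
By \eqref{layer} and \eqref{phi}, $e(q)\ge\Phi(\delta)$. This is the contrapositive of (a).

(b) Use the band with $\ell=0$ and $r=\delta$ on $[0,1)$. Its set $K$ contains $\eta$. Let $u=\min\{W_\lambda,H_\lambda\}$. Then $W_\lambda-\delta\le u\le W_\lambda$, and $u=W_\lambda$ at $\pm1$. Hence $u(t)\in I_{A_\lambda}(t)$ for all $t$.

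The function $u$ is unimodal. Along any partition it therefore rises from $w_\lambda$ to a maximum of at most $H_\lambda$, and then falls to $0$. It follows that $V(A_\lambda)\le2H_\lambda-w_\lambda$. By Theorem~\ref{main-thm}(b) and \eqref{phi}, some method with $0\le B_q\le\delta$ has error at most $\Phi(\delta)$. Together with (a), this proves (b).

(c) By Lemma~\ref{aligned-lemma} and (b), $e(q)=\Phi(\delta)$. So \eqref{level-bound} is an equality for almost every $\lambda$. For these $\lambda$, \eqref{three-point} and $H_\lambda\le P_\lambda$ give
\begin{equation}\label{sign}
B_q(t)\ge W_\lambda(t)-P_\lambda\qquad\text{for all }t.
\end{equation}
Since $\eta$ has no atoms, $W_\lambda(t)$ is continuous in $\lambda$, uniformly in $t$. Thus \eqref{sign} holds for every $\lambda\in[0,1]$.

For $t\in[0,1]$ we have $W_\lambda(t)=\int_t^1\bigl(u^+_\lambda(s)-u^-_\lambda(s)\bigr)\,ds$, where
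\[
u^+_\lambda(s)=\int_\lambda^1(1-a)\,\omega(a,s)\,da,\qquad
u^-_\lambda(s)=\int_0^\lambda a\,\omega(a,s)\,da .
\]
Also $W_\lambda(-1)=W_\lambda(0)$. Fix $t\in(0,1)$ with $\int_0^1\omega(a,t)\,da<\infty$, as holds for almost every $t$. By the intermediate value theorem, some $\lambda\in(0,1)$ has $u^+_\lambda(t)=u^-_\lambda(t)>0$. Integrating \eqref{mlr} gives $u^-_\lambda(s)u^+_\lambda(s')\ge u^-_\lambda(s')u^+_\lambda(s)$ for $s<s'$. Hence $u^+_\lambda\ge u^-_\lambda$ to the right of $t$, and $u^+_\lambda\le u^-_\lambda$ to the left.

Therefore $W_\lambda(t)=P_\lambda$, and \eqref{sign} gives $B_q(t)\ge0$. Right-continuity of $B_q$ extends this to all $t\in[0,1)$, and $B_q(\pm1)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{price-cor}]
Put $\kappa=1-e^*/m-e^*/\pi$. If $\delta\ge e^*$, then $\wt q_\eta$ respects the band by Lemma~\ref{main-lemma}, and the bound follows. So suppose $\delta<e^*$.

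The measures $\wt q_\eta\dmu$ and $(1-\wt q_\eta)\dmu$ have masses $m$ and $\pi$. The averages of $\eta$ under them are $1-e^*/m$ and $e^*/\pi$. Applying Jensen's inequality to each, the method $q=\eta$ has error
\[
\int\eta(1-\eta)\dmu\le e^*\Bigl(1-\frac{e^*}m\Bigr)+e^*\Bigl(1-\frac{e^*}\pi\Bigr)=(1+\kappa)e^*.
\]
The mixture $q=(\delta/e^*)\wt q_\eta+(1-\delta/e^*)\eta$ is calibrated and has $|B_q|\le\delta$. Its error is at most $\delta+(1+\kappa)(e^*-\delta)=e^*+\kappa(e^*-\delta)$. Equation \eqref{two-level} provides the case of equality.
\end{proof}

The last proof uses three standard inequalities.
\begin{itemize}
\item The empirical distribution function of $N$ independent real observations with distribution function $F$ satisfies $P(\sup|F_N-F|>u)\le2\exp(-2Nu^2)$ \citep{massart}.
\item By the Chernoff and Bernstein bounds, a binomial variable $N$ with mean $\nu$ satisfies
\begin{equation}\label{binomial}
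\nu-\sqrt{2\nu L}\le N\le\nu+\sqrt{2\nu L}+L
\end{equation}
with probability at least $1-2\exp(-L)$.
\item For probability measures $P,Q$ and an event $G$, we have $P(G)+Q(G^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$ \citep{bh}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{audit-thm}]
(a) Let $\xi=\widehat B-B_{\wt q_g}$. The count $N$ is binomial with mean $\nu=2en/M$. We first show that, with probability at least $1-\gamma$, both \eqref{binomial} and $\sup_{t\in[0,1)}|\xi(t)|\le\varepsilon$ hold. This is trivial if $e=0$, so assume $e>0$.

Write $\sigma=c-y$ for the method $\wt q_g$, and let
\[
R(t)=\mathbb E\bigl[\sigma\one_{\{f>t\}}\mid\sigma\ne0\bigr]=\frac{B_{\wt q_g}(t)}{2e}.
\]
Lemma~\ref{main-lemma} gives $|R|\le1/2$. Given which audits have $\sigma_i\neq0$, those $N$ audits are independent draws from the law conditioned on $\sigma\ne0$. With $Z=\sigma(1+f)$ and $t\in[0,1)$, we have $\sigma\one_{\{f>t\}}=\one_{\{Z>1+t\}}-\one_{\{Z<-1-t\}}$. Massart's inequality for $Z$ shows that, with probability at least $1-\gamma/2$,
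\[
\sup_{t\in[0,1)}\Bigl|\sum_i\sigma_i\one_{\{f(x_i)>t\}}-NR(t)\Bigr|\le\sqrt{2NL}.
\]
This also holds when $N=0$.

Suppose in addition that \eqref{binomial} holds; it fails with probability at most $\gamma/2$. Its left inequality implies $\sqrt\nu\le\sqrt N+\sqrt{2L}$, so $|N-\nu|\le\sqrt{2NL}+3L$. Since $B_{\wt q_g}=(M/n)\nu R$, we obtain
\[
|\xi(t)|\le\frac Mn\Bigl(\sqrt{2NL}+\tfrac12|N-\nu|\Bigr)\le\varepsilon .
\]

Work on this event. The constraint defining $\widehat q$ reads $|B_q+\xi|\le\delta+\varepsilon$ on $[0,1)$. So $\widehat q$ is a banded method for a band which contains $[-\delta,\delta]$ and is contained in $[-\delta-2\varepsilon,\delta+2\varepsilon]$. For this band $E_-\le E(\delta)$, and Theorem~\ref{main-thm}(c) gives the bound on $e(\widehat q)$. With Lemma~\ref{main-lemma}, we also get
\[
\sup_t|B_{\widehat q}(t)|\le\min\{2e,\ \delta+2\varepsilon\}.
\]
If $e\le ML/n$, the bound $2e$ suffices. Otherwise, use $\sqrt N\le\sqrt\nu+\sqrt L$, which follows from \eqref{binomial}, to get
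\[
2\varepsilon\le6\sqrt{\frac{eML}{n}}+3(1+\sqrt2)\frac{ML}{n}\le14\sqrt{\frac{eML}{n}}.
\]

(b) Let $f=g$ take the values $1/4$, $1/2$, $3/4$ on sets of $\mu$-mass $\pi/2$, $\pi/2$, $m$. Put $a=e/\pi\le1/4$. For $\beta\in[0,1]$, let $\eta_\beta$ take the values
\[
a(1-\beta),\qquad a(1+\beta),\qquad 1-e/m
\]
on these three sets. Then $\int\eta_\beta\dmu=m$, the threshold method has error $e$, and $\eta_\beta$ is a nondecreasing function of $g$. We compare $\eta_0$ with $\eta_\beta$, where
\[
\beta^2=\min\Bigl\{1,\frac{3L'}{4na}\Bigr\},\qquad L'=\log\frac1{4\gamma}.
\]

Let $P_0$ and $P_\beta$ be the laws of the whole run of the procedure. Bounding KL divergence by $\chi^2$ divergence, each audit contributes at most $a^2\beta^2/(a(1-a))\le\frac43a\beta^2$, wherever it is made. The chain rule gives $\mathrm{KL}(P_\beta\|P_0)\le L'$.

For any $q$, the values of $B_q(1/4)$ under $\eta_0$ and $\eta_\beta$ differ by $e\beta/2$. Let $G$ be the event that the returned method has $|B_q(1/4)|<e\beta/4$ under $\eta_0$. On $G$, it has $|B_q(1/4)|>e\beta/4$ under $\eta_\beta$. Now $P_\beta(G)+P_0(G^c)\ge\frac12\exp(-L')=2\gamma$. So under one of the two distributions, with probability at least $\gamma$,
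\[
\sup_t|B_q(t)|\ge\frac{e\beta}4=\frac14\min\Bigl\{e,\sqrt{\frac{3e\pi L'}{4n}}\Bigr\}\ge\frac17\min\Bigl\{e,\sqrt{\frac{eML'}{n}}\Bigr\}.
\]
The last step uses $\pi\ge M/2$.
\end{proof}

\end{document}
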